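\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times,fullpage}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\res}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\agr}{\mathrm{agr}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{A Polynomial Upper Bound for Linearly-Realizable MDPs\\ with Constant Suboptimality Gap and Few Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that the optimal $Q$-function of an MDP is linear in $d$ known features, and that every suboptimal action loses at least a constant $\Delta$. Can a good policy be learned from polynomially many episodes? Wang, Wang and Kakade (2021) showed that it cannot, using an instance with exponentially many actions. They asked for the same lower bound with polynomially many actions.

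We prove that no such lower bound exists. With horizon $H$, $A$ actions, and features, parameters and rewards of constant size, $\mathrm{poly}(d,H,A,1/\epsilon)$ online episodes suffice for every constant $\Delta$. The algorithm needs no simulator, no completeness condition and no assumption on the dynamics. When the optimal action is unique, linearity can be dropped as well: any finite class $\Pi$ containing the optimal policy is learnable from $(HA)^{O(1/\Delta)}\epsilon^{-2}\log^2|\Pi|$ episodes. An exponent of order $1/\Delta$ is necessary, already in the linear case.
\end{abstract}

\section{Introduction}

Much of the theory of reinforcement learning (RL) asks how little must be assumed before the sample complexity stops depending on the number of states. For linear function approximation, the weakest standard assumption is \emph{realizability}: the optimal action-value function $Q^*$ is linear in a known $d$-dimensional feature map. \citet{was} showed that this is not enough, even with a generative model.

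The natural repair is a \emph{suboptimality gap}, which says that every action is either optimal or worse than optimal by at least $\Delta$. The repair works with a generative model \citep{dkwy}, and it works when the agent may return to states it has seen \citep{li21}. \citet{wwk} proved that it fails in online RL. Even with a constant gap, $2^{\Omega(\min\{d,H\})}$ samples can be necessary, where $H$ is the horizon.

Their instance has exponentially many actions, so it leaves open the usual case in which the actions can be listed. \citet{wwk} asked for a lower bound with polynomially many actions under both assumptions, and suggested that it would likely settle the problem. Soon afterwards \citet{wsg} proved a lower bound with polynomially many actions and no gap. They expected that their construction could be modified to have a constant gap in the online setting.

\begin{table}[tb]
\centering
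\begin{tabular}{|c|c|c|}
\hline
\textbf{Number of actions} & \textbf{Generative model} & \textbf{Online RL}\\
\hline
Exponential & Polynomial \citep{dkwy} & Exponential \citep{wwk}\\
\hline
Polynomial & Polynomial \citep{dkwy} & \textbf{Polynomial (Theorem~\ref{thm:main})}\\
\hline
\end{tabular}
\caption{Sample complexity under linear realizability, with constant norms and a constant gap.}
\label{tab:results}
\end{table}

\paragraph{Our contributions.}
We resolve this question in the opposite direction (Table~\ref{tab:results}). Under the realizability, norm and gap assumptions of \citet{wwk}, with bounded rewards and any constant gap, the sample complexity of online RL is polynomial in $d$, $H$, $1/\epsilon$ and the number of actions $A$ (Theorem~\ref{thm:main}). The transitions are arbitrary, the parameter of $Q^*$ may change with the level, and a state may have several optimal actions. To our knowledge, this is the first polynomial bound for online RL from these assumptions alone.

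The degree of this polynomial is $2^{O(1/\Delta^2)}$. When the optimal action is unique, we determine the order of the best possible degree. It is $O(1/\Delta)$, by a bound that holds for arbitrary policy classes (Theorem~\ref{thm:unique}). It is $\Omega(1/\Delta)$, even for linear $Q^*$ (Theorem~\ref{thm:lower}). All three results concern sample complexity. Our algorithms are not computationally efficient.

\paragraph{Organization.}
Section~\ref{sec:related} surveys earlier work and Section~\ref{sec:pre} fixes the model. Section~\ref{sec:main} contains the main theorem. Section~\ref{sec:gap} treats the dependence on the gap, and Section~\ref{sec:discussion} gives consequences and open problems.

\section{Related work}\label{sec:related}

\paragraph{Previous hardness results.}
\citet{dkwy} proved exponential lower bounds when $Q^*$ is only approximately linear. Under exact realizability, \citet{was} gave a lower bound with exponentially many actions and an exponentially small gap. \citet{wwk} obtained a constant gap by letting the process leak into a terminal state. \citet{wsg} proved a lower bound of $2^{\Omega(\min\{d^{1/4},H^{1/2}\})}$ with polynomially many actions and no gap assumption. Computational hardness was shown by \citet{kane}. When only the optimal policy is realizable, exponential lower bounds persist even with access to an exploratory reset distribution \citep{li26}.

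\paragraph{Existing upper bounds.}
Most positive results strengthen the representation condition. They assume linear transitions \citep{jin}, Bellman completeness \citep{zanette,fan}, linearity of both $Q^*$ and $V^*$ \citep{bilinear}, or linearity of $Q^\pi$ for every policy \citep{wgs}. Others restrict the dynamics to be deterministic \citep{wen,dlmw}, of low variance \citep{dmq}, or hypercontractive \citep{wwk}. A third group uses a simulator \citep{dkwy,li21,tensorplan,resets}. The closest of these is \citet{li21}, who combine realizability and a gap with the ability to revisit states. In offline RL, \citet{chen} use a gap and unique optimal actions together with density-ratio realizability.

\paragraph{Techniques we borrow.}
Optimistic elimination by average Bellman errors is from \citet{olive}. Reusing trajectories to evaluate a whole class of policies goes back to \citet{kmn}. Lemma~\ref{lem:cells} uses the perceptron potential \citep{novikoff} in the manner of a regularity lemma \citep{fk}, and Lemma~\ref{lem:prune} is a simple form of outlier removal \citep{bfkv}. Theorem~\ref{thm:unique} uses the halving algorithm \citep{littlestone}. Theorem~\ref{thm:lower} builds on the leaking transitions of \citet{wwk} and on the repeated guessing game with polynomial values of \citet{wsg}.

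\section{Preliminaries}\label{sec:pre}

We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ for the Euclidean norm.

\subsection{Markov decision processes and online RL}

An MDP has horizon $H$ and action set $[A]$, with $A\ge2$. Its state space is countable and is partitioned into levels $\mathcal S_1,\dots,\mathcal S_{H+1}$. (Any finite-horizon MDP takes this form once the time is appended to the state.) An episode starts at $s_1\sim\mu$. At level $h\in[H]$ the agent chooses $a_h$. It then observes a reward $r_h\in[-1,1]$ and a state $s_{h+1}\in\mathcal S_{h+1}$, whose joint law depends only on $(s_h,a_h)$.

Let $J(\pi)$ be the expected total reward of a policy $\pi$, and let $J^*=\sup_\pi J(\pi)$. A policy is \emph{$\epsilon$-optimal} if $J(\pi)\ge J^*-\epsilon$. The optimal value functions satisfy $V^*_{H+1}=0$ and
\[
Q^*_h(s,a)=\E\left[r_h+V^*_{h+1}(s_{h+1})\mid s_h=s,\,a_h=a\right],\qquad V_h^*(s)=\max_a Q^*_h(s,a).
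\]

\paragraph{The online RL setting.}
The agent learns about $\mu$, the rewards and the transitions only by playing episodes from the start. As in \citet{wwk}, it receives the feature map as input. It also knows a lower bound $\Delta\in(0,1]$ on the gap.

\subsection{Linear $Q^*$ function approximation}

\begin{assumption}[Realizability]\label{ass:real}
The features satisfy $\phi(s,a)\in\R^d$ and $\|\phi(s,a)\|\le1$. For each $h\in[H]$ there is $\theta^*_h$ with $\|\theta^*_h\|\le1$ such that $Q^*_h(s,a)=\langle\phi(s,a),\theta_h^*\rangle$ on $\mathcal S_h\times[A]$.
\end{assumption}

\begin{assumption}[Minimum gap]\label{ass:gap}
For all $h\in[H]$, $s\in\mathcal S_h$ and $a\in[A]$, the difference $V_h^*(s)-Q^*_h(s,a)$ is either zero or at least $\Delta$.
\end{assumption}

\citet{wwk} allow any constant bounds on the norms. Rescaling reduces that case to ours and changes $\Delta$ and $\epsilon$ by constant factors.

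Let $\theta=(\theta_1,\dots,\theta_H)$ with every $\|\theta_h\|\le1$. Set $\theta_{H+1}=0$, and set $\phi=0$ on $\mathcal S_{H+1}$. Define
\[
Q_h^\theta(s,a)=\langle\phi(s,a),\theta_h\rangle,\qquad V^\theta_h(s)=\max_aQ^\theta_h(s,a),\qquad g^\theta_h(s,a)=V_h^\theta(s)-Q^\theta_h(s,a).
\]
Thus $|V^\theta_h|\le1$ and $0\le g^\theta_h\le2$. For $s\in\mathcal S_h$, let $O^\theta(s)=\{a:g_h^\theta(s,a)=0\}$ be the set of greedy actions. We call $\theta$ \emph{admissible} if every $g^\theta_h(s,a)$ is zero or at least $\Delta$. This property depends only on the features, and $\theta^*$ has it. The value that $\theta$ predicts is $J^\theta=\E_{s_1\sim\mu}V_1^\theta(s_1)$.

Along a trajectory we abbreviate $g_h^\theta=g_h^\theta(s_h,a_h)$, and we define the Bellman residual
\[
\res_h^\theta=Q^\theta_h(s_h,a_h)-r_h-V^\theta_{h+1}(s_{h+1})\in[-3,3].
\]
By telescoping, every trajectory satisfies
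\begin{equation}\label{eq:telescope}
V^\theta_h(s_h)=\sum_{v=h}^{\tau-1}\left(r_v+g_v^\theta+\res_v^\theta\right)+V_\tau^\theta(s_\tau)\qquad(1\le h\le\tau\le H+1).
\end{equation}

\section{Polynomial Upper Bound with Constant Suboptimality Gap}\label{sec:main}

\begin{theorem}\label{thm:main}
There are a universal constant $c$ and an online RL algorithm with the following guarantee. Let $\epsilon,\delta\in(0,1)$, and suppose that Assumptions~\ref{ass:real} and~\ref{ass:gap} hold. Then the algorithm plays at most
\[
(dHA)^{2^{c/\Delta^2}}\cdot\epsilon^{-c}\log(2/\delta)
\]
episodes, and it returns an $\epsilon$-optimal policy with probability at least $1-\delta$.
\end{theorem}

The algorithm keeps a finite set of candidate parameters and removes those that violate the Bellman equation. There are exponentially many candidates, so they cannot be tested one at a time. We show that as long as they disagree, an inverse-polynomial fraction of them can be refuted at once.

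Here is the idea. Suppose that two candidates differ by $\Delta/2$ at a state-action pair, and that both obey the Bellman equation. If we follow the more optimistic one, the difference persists with probability $\Omega(\Delta)$. We group the candidates so that the members of a group nearly agree at the end of an interval of levels. A disagreement inside a group is then unlikely to survive to the end of its interval. Instead, it leads us to a new disagreement, inside a group whose interval is at most half as long. This can be repeated only about $\log_2H$ times. Hence a violation of the Bellman equation appears with probability about $\Omega(\Delta)^{\log_2H}$, which is inverse-polynomial in $H$.

We use the parameters
\[
\eta=\frac{\Delta}{16},\qquad m=\lfloor\eta^{-2}\rfloor,\qquad k=\left\lceil\frac{512(m+2)}{\Delta^2}\right\rceil,\qquad L=\lfloor\log_2H\rfloor+1,
\]
and the scales
\[
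n_0=\lceil512/\Delta\rceil\, d\,(2HA)^{k+1},\qquad n_{i+1}=n_i^{11}\quad(0\le i<m),\qquad N=n_{m+1}=\lceil1/\epsilon\rceil\, n_m^{11}.
\]
Put $p_i=n_i^{-2}$. The choice of $n_0$ ensures that
\begin{equation}\label{eq:n0}
n_0\ge\max\left\{4H^2(dH+1),\ A(1+HA)^k,\ 512A/\Delta\right\}.
\end{equation}
Until Section~\ref{sec:algorithm}, we fix a nonempty finite set $\Theta$ of admissible parameters. Let $\rho$ be the uniform distribution on $\Theta$. The \emph{mass} of a set always means its $\rho$-measure.

\subsection{Construction of the blocks}

We first cluster the candidates at each level separately. The clusters have different scales, called colors. At each scale, the mass of the exceptions to a cluster is much smaller than the reciprocal of the number of clusters.

\begin{lemma}[Cells]\label{lem:cells}
For each level $u\in\{2,\dots,H+1\}$ there is a partition of $\Theta$ into \emph{cells}. Each cell $Z$ has a \emph{color} $i\in\{0,\dots,m+1\}$ and a center $z\in\R^d$, and the following hold.
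\begin{enumerate}
\item[(a)] At most $n_i$ cells of level $u$ have color $i$.
\item[(b)] For every $s\in\mathcal S_u$, the set
$X_Z(s)=\{\theta\in Z:\max_a|\langle\phi(s,a),\theta_u-z\rangle|>\eta\}$
has mass at most $2An_i^{-11}$.
\item[(c)] Level $H+1$ has the single cell $\Theta$, and its color is $m+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
At level $H+1$ take the center $z=0$, so that $X_Z(s)$ is empty. For $u\le H$ we proceed in stages. Stage $0$ has one group, $\Theta$, with center $0$.

Consider a group $G$ of stage $i$ with center $z$. Suppose that for some $x$ with $\|x\|\le1$, the set $\{\theta\in G:\langle x,\theta_u-z\rangle>\eta\}$ has mass at least $n_i^{-11}$. Remove this set from $G$, and make it a group of stage $i+1$ with center $z+\eta x$. Repeat until there is no such $x$. What remains of $G$, if nonempty, is a cell of color $i$ with center $z$. Taking $x=\pm\phi(s,a)$ gives (b).

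When $\theta$ moves to the next stage,
\[
\|\theta_u-z-\eta x\|^2\le\|\theta_u-z\|^2-2\eta^2+\eta^2.
\]
So at stage $i$ its squared distance to the center is at most $1-i\eta^2$, and no group has stage above $m$. For $1\le i\le m$, the groups of stage $i$ are disjoint, and each has mass at least $1/n_i$ when it is created. This gives (a).
\end{proof}

The \emph{color of $\theta$ at level $u$} is the color of its cell at that level. A \emph{block} is a triple $\beta=(t,u,Z)$, where $1\le t<u\le H+1$ and $Z$ is a cell of level $u$. It \emph{covers} the levels $t,\dots,u-1$. Its length is $u-t$, and its color is that of $Z$. Given a subset $\Theta'\subseteq\Theta$, the members of $\beta$ are
\[
C_\beta=\{\theta\in Z\cap\Theta':\text{at each level in }(t,u],\text{ the color of $\theta$ is at most that of $Z$}\}.
\]
The next lemma chooses $\Theta'$. This is where the low dimension is essential.

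\begin{lemma}[Pruning]\label{lem:prune}
There is a set $\Theta'$ of mass at least $1/2$ with the following property. For every block $\beta$ of color $i$, every affine function on $\R^{dH}$ either vanishes on $C_\beta$ or is nonzero on a subset of $C_\beta$ of mass at least $p_i$.
\end{lemma}

\begin{proof}
Start from $\Theta'=\Theta$. While some block $\beta$ and some affine function violate the property, delete from $\Theta'$ the members of $C_\beta$ at which the function is nonzero. This deletes mass less than $p_i$. It also lowers the dimension of the affine hull of $C_\beta$, where the empty set has dimension $-1$. So each block is used at most $dH+1$ times. There are at most $H^2n_i$ blocks of color $i$. By \eqref{eq:n0}, the total deleted mass is at most
\[
\sum_iH^2n_i(dH+1)p_i\le 2H^2(dH+1)/n_0\le1/2.\qedhere
\]
\end{proof}

Fix this $\Theta'$, and discard the blocks that have no members. The constant function $1$ shows that each remaining block of color $i$ has $\rho(C_\beta)\ge p_i$.

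Let $\beta$ have color $i$, and let $s$ be a state at a level covered by $\beta$. We say that $s$ is \emph{calm} for $\beta$ if there is a set $O\subseteq[A]$ with
\[
\rho\{\theta\in C_\beta:O^\theta(s)\ne O\}\le p_i/2.
\]
In that case we fix one such $O$, which is necessarily nonempty, and define the \emph{default action} $\pi_\beta(s)=\min O$. Otherwise $s$ is \emph{split} for $\beta$, and we set $\pi_\beta(s)=1$.

At a calm state, a member that rejects the default action prefers an action that most members consider a mistake.

\begin{lemma}[Calm states]\label{lem:calm}
Let $s\in\mathcal S_h$ be calm for $\beta$, let $\theta\in C_\beta$, and suppose that $\pi_\beta(s)\notin O^\theta(s)$. Then every $a\in O^\theta(s)$ satisfies
\[
\frac1{|C_\beta|}\sum_{\theta''\in C_\beta}g_h^{\theta''}(s,a)\ge\frac\Delta2.
\]
\end{lemma}

\begin{proof}
The linear function $\theta''\mapsto Q_h^{\theta''}(s,a)-Q_h^{\theta''}(s,\pi_\beta(s))$ is nonzero at $\theta$. If $a$ were in $O$, this function would vanish on $C_\beta$ outside a set of mass at most $p_i/2$, contrary to Lemma~\ref{lem:prune}. Hence $a\notin O$. At least half of the members $\theta''$ have $O^{\theta''}(s)=O$. For each of them, admissibility gives $g_h^{\theta''}(s,a)\ge\Delta$.
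\end{proof}

\begin{lemma}[Split states]\label{lem:split}
Let $s\in\mathcal S_h$ be split for a block $\beta$ of color $i$. Then the set
\[
\D(\beta,s)=\left\{(\theta,\theta',a)\in C_\beta\times C_\beta\times[A]:\ Q^\theta_h(s,a)-Q_h^{\theta'}(s,a)\ge\Delta/2\right\}
\]
has at least $p_i^2|\Theta|^2/4$ elements.
\end{lemma}

\begin{proof}
For each $\theta\in C_\beta$, the members $\theta'$ with $O^{\theta'}(s)\ne O^\theta(s)$ have mass above $p_i/2$. So at least $p_i^2|\Theta|^2/4$ unordered pairs of members have different greedy sets. Name such a pair so that there is $a\in O^\theta(s)\setminus O^{\theta'}(s)$, and take $b\in O^{\theta'}(s)$. Then
\[
\left[Q_h^\theta(s,a)-Q_h^{\theta'}(s,a)\right]+\left[Q_h^{\theta'}(s,b)-Q_h^\theta(s,b)\right]=g_h^\theta(s,b)+g_h^{\theta'}(s,a)\ge\Delta.
\]
Hence $(\theta,\theta',a)$ or $(\theta',\theta,b)$ lies in $\D(\beta,s)$.
\end{proof}

The \emph{top block} is $(1,H+1,\Theta)$. Its set of members is $\Theta'$. We write $\pi_\Theta$ for its default policy.

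\subsection{The exploration policies}

\paragraph{Routes.}
Given $\theta\in\Theta'$, we decompose an interval $[t',t'']$ of levels into blocks as follows. If $t'=t''$, there are no blocks. Otherwise let $v$ be the last level in $(t',t'']$ at which the color of $\theta$ is largest. Take the block $(t',v,Z)$, where $Z$ is the cell of $\theta$ at level $v$, and continue with $[v,t'']$. The parameter $\theta$ is a member of each of these blocks, and their colors strictly decrease.

Now let $\beta=(t,u,Z)$ have color $i$, let $t\le h<u$, and let $\theta\in C_\beta$. Put $u'=\lfloor(h+1+u)/2\rfloor$. The \emph{route} of $\theta$ is its decomposition of $[h+1,u']$, followed by its decomposition of $[u',u]$. The blocks of the route cover each level $h+1,\dots,u-1$ exactly once. They have two further properties.
\begin{enumerate}
\item[(R1)] Each has length at most $\lceil(u-h-1)/2\rceil\le(u-t)/2$.
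\item[(R2)] Each has color at most $i$, and each half of the route uses a color at most once. In particular, there are at most $2(m+2)$ blocks.
\end{enumerate}

\paragraph{Links.}
Suppose that the current state $s_h$ is split for $\beta=(t,u,Z)$. A \emph{link for $\beta$} draws $(\theta,\theta',a)$ uniformly from $\D(\beta,s_h)$ and plays $a_h=a$. At each level $v=h+1,h+2,\dots$ it applies the first of the following rules that fits. Here $\gamma(v)$ is the block of the route of $\theta$ that covers $v$.
\begin{enumerate}
\item If $v=u$, stop. We say that the link \emph{arrives}.
\item If $s_v$ is split for $\gamma(v)$, stop. We say that the link \emph{hands over} to $\gamma(v)$.
\item If the link has played $k$ overrides (rule 5), stop. We say that it is \emph{exhausted}.
\item If $\pi_{\gamma(v)}(s_v)\in O^\theta(s_v)$, play this default action.
\item Otherwise play $\min O^\theta(s_v)$. This is an \emph{override}.
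\end{enumerate}
If the link stops at level $\tau$, then it has acted at the levels $h,\dots,\tau-1$. All of its actions after the first are greedy for $\theta$.

\paragraph{The chain.}
The \emph{chain} is the following randomized policy. It follows $\pi_\Theta$ until it meets a state that is split for the top block. There it starts link number $1$, a link for the top block. Whenever link $j$ hands over to a block $\gamma$, the chain starts link $j+1$ at the same state, as a link for $\gamma$. Once a link arrives or is exhausted, the chain plays action $1$ until the episode ends. By (R1), the block of link $j$ has length at most $H/2^{j-1}$. So there are at most $L$ links.

\paragraph{Scripts.}
To test many candidates with the same data, we imitate a link without knowing its $\theta$. Fix a block $\beta$ of color $i$ and a starting level $h$. A \emph{script} consists of a first action, the route of some member of $\beta$, and a partial map from levels to actions with at most $k$ entries. The script plays its first action at level $h$. At a level $v\in(h,u)$ it follows the partial map if that is defined at $v$, and otherwise it plays the default action of the block of its route that covers $v$. From level $u$ on it plays action $1$.

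By (R2), half of a route is specified by giving, for each color $i'\le i$, either nothing or an end level and a cell. So the number of scripts is at most
\begin{equation}\label{eq:scripts}
A(1+HA)^k\prod_{i'\le i}(1+Hn_{i'})^2\le n_0\prod_{i'\le i}n_{i'}^4\le n_i^6.
\end{equation}
The last step uses $n_{i'}\le n_{i'+1}^{1/11}$. On any sequence of states, the actions of a link are reproduced by at least one script, namely the script that records its first action, its route and its overrides.

For $j\in[L]$, let $\nu_j$ be the policy that runs the chain until link $j$ is about to start, and then plays a uniformly random script instead. The agent can run $\nu_j$ without any knowledge of the dynamics.

\paragraph{Weights.}
For $\theta,\theta'\in\Theta$ and $v\in[H]$, we define a weight $W_v^{\theta,\theta'}$ on an episode of $\nu_j$. Suppose that three conditions hold:
\begin{itemize}
\item the script began at a level $h\le v$, with block $\beta$;
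\item $(\theta,\theta',a_h)\in\D(\beta,s_h)$;
\item a link that drew this triple and saw $s_h,\dots,s_v$ would act at all these levels and play $a_h,\dots,a_v$.
\end{itemize}
Let $f_v$ be the fraction of scripts that play $a_h,\dots,a_v$ on these states, and put
\[
W_v^{\theta,\theta'}=\frac{|\Theta|^2}{|\D(\beta,s_h)|\,f_v}.
\]
In all other cases put $W_v^{\theta,\theta'}=0$.

\begin{lemma}[Change of measure]\label{lem:change}
Condition on a history at which link $j$ is about to start, for a block of color $i$. Then $W_v^{\theta,\theta'}\le4n_i^{10}$. Moreover, let $Y^{\theta,\theta'}$, for $\theta,\theta'\in\Theta$, be bounded functions of the trajectory up to $s_{v+1}$. Then
\[
\E_{\mathrm{chain}}\left[\one\{\text{link $j$ acts at level $v$}\}\,Y^{\theta,\theta'}\right]=\E_{\theta,\theta'\sim\rho}\,\E_{\nu_j}\left[W_v^{\theta,\theta'}Y^{\theta,\theta'}\right].
\]
On the left, $(\theta,\theta')$ is the pair drawn by link $j$. On the right, $\theta$ and $\theta'$ are independent of each other and of the episode.
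\end{lemma}

\begin{proof}
By \eqref{eq:scripts} and the remark after it, $f_v\ge n_i^{-6}$ for every sequence of actions that a link can play. Together with Lemma~\ref{lem:split}, this gives the bound.

Now fix a pair $(\theta,\theta')$ and a continuation of the trajectory that satisfy the three conditions. The rewards and transitions contribute the same factors on both sides. The random choices of the agent contribute $1/|\D(\beta,s_h)|$ on the left. On the right they contribute $|\Theta|^{-2}f_v$, and multiplying by $W_v^{\theta,\theta'}$ gives the same number. All other pairs and continuations contribute zero on both sides.
\end{proof}

\subsection{The elimination argument}

For $\theta''\in\Theta$ we define a second weight on the episodes of $\nu_j$. If $W_v^{\theta,\theta'}>0$ and $v>h$, let
\[
W_v^{\theta,\theta',\theta''}=W_v^{\theta,\theta'}\cdot\frac{\one\{\theta''\in C_{\gamma(v)}\}}{\rho(C_{\gamma(v)})},
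\]
where $\gamma(v)$ comes from the route of $\theta$. Otherwise let this weight be zero.

A \emph{test} is a policy together with a sequence of weights. We use the test $(\pi_\Theta,W\equiv1)$, and the tests $(\nu_j,W^{\theta,\theta'})$ and $(\nu_j,W^{\theta,\theta',\theta''})$ for all $j\in[L]$ and $\theta,\theta',\theta''\in\Theta$. There are at most $3H|\Theta|^3$ tests. Every weight $W_v$ lies in $[0,4N^{12}]$ and is determined by the time $a_v$ is played. For $\vartheta\in\Theta$ define
\[
\err(\vartheta)=\max_{\text{tests }(\nu,W)}\left|\E_\nu\sum_{v=1}^HW_v\res_v^\vartheta\right|,\qquad \bar e=\E_{\vartheta\sim\rho}\,\err(\vartheta).
\]

Let $q_j$ be the probability that the chain starts link $j$. The key lemma says that a link hands over with probability about $\Delta/8$ or more, unless the candidates fail the tests on average.

\begin{lemma}\label{lem:link}
For every $j\in[L]$, we have $q_j\le\frac8\Delta\,(q_{j+1}+2\bar e)$.
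\end{lemma}

\begin{proof}
Suppose that link $j$ starts at level $h$, for a block $\beta=(t,u,Z)$ of color $i$. Suppose that it draws $(\theta,\theta',a)$ and stops at level $\tau$.

\emph{Step 1: the disagreement persists.}
Apply \eqref{eq:telescope} to $\theta$ and to $\theta'$, and subtract. For $h<v<\tau$ we have $g^\theta_v=0$ and $g_v^{\theta'}\ge0$. Therefore
\begin{equation}\label{eq:persist}
\frac\Delta2\le Q_h^\theta(s_h,a)-Q_h^{\theta'}(s_h,a)\le V_\tau^\theta(s_\tau)-V_\tau^{\theta'}(s_\tau)+Y_1,\qquad Y_1=\sum_{v=h}^{\tau-1}\left(\res_v^\theta-\res_v^{\theta'}\right).
\end{equation}
Call the link \emph{exceptional} if it arrives and $X_Z(s_u)$ contains $\theta$ or $\theta'$. If it arrives and is not exceptional, then $V_u^\theta(s_u)$ and $V_u^{\theta'}(s_u)$ are both within $\eta$ of $\max_b\langle\phi(s_u,b),z\rangle$, where $z$ is the center of $Z$. In every case the two values at $s_\tau$ differ by at most $2$. So \eqref{eq:persist} gives
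\begin{equation}\label{eq:cases}
\frac\Delta2\le\frac\Delta8+2\cdot\one\{\text{hands over}\}+2\cdot\one\{\text{exceptional}\}+2\cdot\one\{\text{exhausted}\}+Y_1.
\end{equation}

\emph{Step 2: exceptional links are rare.}
The link arrives exactly when it acts at level $u-1$. Apply Lemma~\ref{lem:change} with $v=u-1$, and with $Y^{\theta,\theta'}$ the indicator that $X_Z(s_u)$ contains $\theta$ or $\theta'$. By Lemma~\ref{lem:cells}(b) and \eqref{eq:n0}, given the history at the start of the link,
\begin{equation}\label{eq:exceptional}
\Pr[\text{exceptional}]\le4n_i^{10}\cdot2\cdot2An_i^{-11}=\frac{16A}{n_i}\le\frac\Delta{32}.
\end{equation}

\emph{Step 3: overrides are few.}
Let $\gamma=(t',t'',Z')$ be a block of the route with $t'<\tau$, and put $\tau'=\min\{t'',\tau\}$. For $\theta''\in C_\gamma$, apply \eqref{eq:telescope} between $t'$ and $\tau'$ to both $\theta''$ and $\theta$. The four boundary values lie in $[-1,1]$, so
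\[
\sum_{v=t'}^{\tau'-1}g_v^{\theta''}\le4+\sum_{v=t'}^{\tau'-1}\left(\res_v^\theta-\res_v^{\theta''}\right).
\]
Average this over $\theta''\in C_\gamma$. The states $s_{t'},\dots,s_{\tau'-1}$ are calm for $\gamma$, and $\theta\in C_\gamma$. By Lemma~\ref{lem:calm}, each override contributes at least $\Delta/2$ to the left side. Summing over the blocks and using (R2), we get
\[
\frac\Delta2\cdot\#\{\text{overrides}\}\le8(m+2)+Y_2,\qquad
Y_2=\sum_{v=h+1}^{\tau-1}\frac1{|C_{\gamma(v)}|}\sum_{\theta''\in C_{\gamma(v)}}\left(\res_v^\theta-\res_v^{\theta''}\right).
\]
An exhausted link has played $k$ overrides. By the choice of $k$,
\begin{equation}\label{eq:exhausted}
2\cdot\one\{\text{exhausted}\}\le\frac2k\cdot\#\{\text{overrides}\}\le\frac\Delta{16}+\frac4{k\Delta}Y_2.
\end{equation}

\emph{Step 4: the tests control the residuals.}
Set $Y_1=Y_2=0$ when link $j$ does not start. By Lemma~\ref{lem:change},
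\begin{align*}
\E Y_1&=\E_{\theta,\theta'\sim\rho}\,\E_{\nu_j}\sum_vW_v^{\theta,\theta'}\left(\res^\theta_v-\res_v^{\theta'}\right)\le\E_{\theta,\theta'\sim\rho}\left[\err(\theta)+\err(\theta')\right]=2\bar e,\\
\E Y_2&=\E_{\theta,\theta',\theta''\sim\rho}\,\E_{\nu_j}\sum_vW_v^{\theta,\theta',\theta''}\left(\res^\theta_v-\res_v^{\theta''}\right)\le2\bar e.
\end{align*}
Substitute \eqref{eq:exhausted} into \eqref{eq:cases}, and take expectations on the event that link $j$ starts. Using \eqref{eq:exceptional} and $4/(k\Delta)\le1$, we obtain
\[
\left(\frac\Delta2-\frac\Delta8-\frac\Delta{16}-\frac\Delta{16}\right)q_j\le2q_{j+1}+4\bar e.
\]
The coefficient on the left equals $\Delta/4$, which proves the lemma.
\end{proof}

\begin{lemma}\label{lem:certificate}
Let $K=10H(8/\Delta)^L$. Then
$J(\pi_\Theta)\ge\min_{\theta\in\Theta}J^\theta-\epsilon/4-K\bar e$.
\end{lemma}

\begin{proof}
Since $q_{L+1}=0$, Lemma~\ref{lem:link} gives
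\[
q_1\le2\bar e\sum_{j=1}^L(8/\Delta)^j\le4(8/\Delta)^L\bar e.
\]
Note that $q_1$ is the probability that $\pi_\Theta$ meets a state that is split for the top block. By \eqref{eq:telescope} and the test $(\pi_\Theta,1)$, every $\theta\in\Theta$ satisfies
\[
J^\theta-J(\pi_\Theta)\le\E_{\pi_\Theta}\sum_{v=1}^Hg_v^\theta+\err(\theta).
\]
Average this over $\theta\in\Theta'$, and recall that $\rho(\Theta')\ge1/2$. The average of $\err$ is at most $2\bar e$. At a calm state, the default action is greedy for all but a fraction $p_{m+1}$ of $\Theta'$, so the average of $g_v^\theta$ is at most $2p_{m+1}$. At a split state it is at most $2$. Hence
\[
\min_{\theta\in\Theta}J^\theta-J(\pi_\Theta)\le2HN^{-2}+2Hq_1+2\bar e\le\epsilon/4+K\bar e,
\]
where we used $N\ge8H/\epsilon$.
\end{proof}

\subsection{The algorithm}\label{sec:algorithm}

Put $M=12HN^{12}$, which bounds $|\sum_vW_v\res_v^\vartheta|$ for every test. Put $\zeta=\epsilon/(16K)$ and $\xi=\zeta/M$. Let $\F$ be a maximal $\xi$-separated set of admissible parameters in the norm $\max_h\|\theta_h\|$. The sample size $n$ is given in Appendix~\ref{app:main}.

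\begin{enumerate}
\item Estimate every $J^\theta$, $\theta\in\F$, by its average $\hat J^\theta$ over $n$ initial states.
\item Let $\Theta$ consist of the surviving elements of $\F$ for which $\lfloor8\hat J^\theta/\epsilon\rfloor$ is largest. (If none survive, return any policy.)
\item Build the policies $\pi_\Theta,\nu_1,\dots,\nu_L$ for this $\Theta$, and play each of them for $n$ new episodes. Compute $\widehat\err(\vartheta)$ for every $\vartheta\in\Theta$, by replacing expectations with sample averages.
\item Eliminate every $\vartheta\in\Theta$ with $\widehat\err(\vartheta)>2\zeta$. If fewer than $\xi|\Theta|$ parameters were eliminated, return $\pi_\Theta$. Otherwise go to step 2.
\end{enumerate}

Every round but the last removes an inverse-polynomial fraction of $\Theta$, so there are polynomially many rounds. In the last round $\bar e$ is small, and Lemma~\ref{lem:certificate} applies. Appendix~\ref{app:main} gives the calculation.

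\section{The Dependence on the Gap}\label{sec:gap}

The degree in Theorem~\ref{thm:main} grows quickly as $\Delta$ decreases. We can find the right order of growth when the gap separates the best action from the second best. This is the case in the hard instance of \citet{wwk}.

\begin{assumption}[Unique optimal action]\label{ass:unique}
Every state at levels $1,\dots,H$ has exactly one optimal action $\pi^*(s)$.
\end{assumption}

\subsection{An upper bound for arbitrary policy classes}

\begin{theorem}\label{thm:unique}
Suppose that Assumptions~\ref{ass:gap} and~\ref{ass:unique} hold, and that $|V_h^*(s)|\le1$ for all $h$ and $s$. Let the agent be given a finite class $\Pi$ of deterministic policies with $\pi^*\in\Pi$. Then an online algorithm returns an $\epsilon$-optimal policy with probability at least $1-\delta$, using at most
\[
(HA)^{c/\Delta}\cdot\epsilon^{-2}\log^2(2|\Pi|/\delta)
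\]
episodes. Here $c$ is a universal constant.
\end{theorem}

No value function has to be represented here. If $Q^*$ is linear with $\|\phi\|\le1$ and $\|\theta_h^*\|\le B$ for some $B\ge1$, we can take $\Pi$ to be the greedy policies of a $(\Delta/3)$-net. Then $\log|\Pi|\le dH\log(9B/\Delta)$. So under the hypotheses of Theorem~\ref{thm:unique}, the norm of $\theta^*$ enters only through a logarithm.

\paragraph{Proof sketch.}
Let $\bar\pi$ be the plurality vote of the surviving policies. Truncate each policy after $O(1/\Delta)$ deviations from $\bar\pi$. All truncated policies can then be evaluated from one data set. We maximize the reward plus a bonus of $\Delta/8$ for each deviation. The bonus is large enough to pay for the truncation, and too small to pay for a mistake. So most deviations of the maximizer are optimal actions, and they refute a constant fraction of the voters. The full proof is in Appendix~\ref{app:unique}.

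\subsection{A matching lower bound on the degree}

\begin{theorem}\label{thm:lower}
Let $\ell\ge1$ and $A\ge2^{11}$ be integers. There is a family of MDPs with $A$ actions, horizon $H=O(\ell^2\log A)$ and a common feature map of dimension $d=(16\ell A+1)^3$ that satisfies Assumptions~\ref{ass:real}, \ref{ass:gap} and~\ref{ass:unique} with $\Delta=2^{-14}/\ell$. Any online algorithm that returns a $\frac1{60}$-optimal policy with probability at least $1/2$ on every MDP of the family needs at least $A^{\ell/2}/12-1$ episodes.
\end{theorem}

For $A\ge\ell$ we have $dHA\le A^{O(1)}$, so the bound is $(dHA)^{\Omega(1/\Delta)}$. With Theorem~\ref{thm:unique}, this shows that the optimal degree under Assumptions~\ref{ass:real}--\ref{ass:unique} is $\Theta(1/\Delta)$. The construction is in Appendix~\ref{app:lower}.

\section{Discussion}\label{sec:discussion}

\paragraph{The separation between the generative model and online RL.}
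\citet{wwk} showed that a generative model can save exponentially many samples when the gap is constant. Theorem~\ref{thm:main} identifies what this saving requires. When $d$ and $H$ are polynomially related, any lower bound of $2^{\Omega(\min\{d,H\})}$ with a constant gap must use $2^{\Omega(\min\{d,H\})}$ actions. With polynomially many actions, both sample complexities are polynomial, and the low-variance and hypercontractivity conditions are not needed.

\paragraph{Connecting Theorems~\ref{thm:main} and~\ref{thm:unique}.}
Linearity is needed only to deal with ties between optimal actions. Consider a binary tree of depth $H$ with reward $1$ at one unknown leaf. It has gap $1$, values in $[0,1]$, and a realizable class of $2^H$ policies. It also satisfies Assumption~\ref{ass:real} with one-hot features of dimension $2^H$. Yet it requires $2^{\Omega(H)}$ episodes. So uniqueness cannot be dropped from Theorem~\ref{thm:unique}, and the dependence on $d$ cannot be dropped from Theorem~\ref{thm:main}. In the tree, a few candidates have a strict preference at a state where all the others see a tie. Lemmas~\ref{lem:prune} and~\ref{lem:calm} exclude exactly this in low dimension.

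\paragraph{The scale of the gap.}
We measure the gap relative to the bounds on the norms and rewards, as \citet{wwk} do. Some papers allow $\|\theta_h^*\|$ to be of order $H\sqrt d$. A constant gap in that convention is an inverse-polynomial gap in ours, and Theorem~\ref{thm:main} gives no useful bound for it.

\paragraph{Open problems.}
When ties are allowed, the optimal degree lies between $\Omega(1/\Delta)$ and $2^{O(1/\Delta^2)}$, and we do not know where. We also do not know whether Theorem~\ref{thm:main} remains true if only the values are bounded by a constant, and not the norms. Finally, our algorithms enumerate a class of exponential size. It is open whether a constant gap also permits polynomial running time.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
A volume argument gives $|\F|\le(3/\xi)^{dH}$. Since $\F$ is maximal and $\theta^*$ is admissible, some $\theta^\circ\in\F$ satisfies $\|\theta_h^\circ-\theta_h^*\|\le\xi$ for all $h$.

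\paragraph{Number of rounds.}
The integer $\lfloor8\hat J^\theta/\epsilon\rfloor$ divides $\F$ into at most $18/\epsilon$ classes. Every round but the last shrinks the current class to at most $1-\xi$ times its size. So the number of rounds is at most
\[
T=\left\lceil(18/\epsilon)\left(1+\xi^{-1}\ln|\F|\right)\right\rceil.
\]

\paragraph{Concentration.}
Set $n=\lceil2\xi^{-2}\ln(8TH|\F|^4/\delta)\rceil$. The algorithm computes at most $|\F|+3TH|\F|^4\le4TH|\F|^4$ sample averages. Each round uses new episodes, and its tests are fixed before they are played. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$, both of the following hold:
\begin{itemize}
\item $|\hat J^\theta-J^\theta|\le\xi$ for all $\theta\in\F$;
\item in every round, $|\widehat\err(\vartheta)-\err(\vartheta)|\le M\xi=\zeta$ for all $\vartheta\in\Theta$.
\end{itemize}
Assume this event from now on.

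\paragraph{The parameter $\theta^\circ$ survives.}
Given everything up to the choice of $a_v$, the residual $\res_v^{\theta^*}$ has mean zero and the weight $W_v$ is determined. Also $|\res_v^{\theta^\circ}-\res_v^{\theta^*}|\le2\xi$. So in any round with $\theta^\circ\in\Theta$,
\[
\err(\theta^\circ)\le H\cdot4N^{12}\cdot2\xi\le\zeta.
\]
Thus $\widehat\err(\theta^\circ)\le2\zeta$, and $\theta^\circ$ is never eliminated.

\paragraph{Correctness.}
Consider the last round. Since $\theta^\circ$ survives, every $\theta\in\Theta$ has $\hat J^\theta\ge\hat J^{\theta^\circ}-\epsilon/8$. Since $J^{\theta^\circ}\ge J^*-\xi$, it follows that
\[
J^\theta\ge J^*-\epsilon/8-3\xi\ge J^*-\epsilon/2.
\]
All but a fraction $\xi$ of $\Theta$ satisfy $\err\le3\zeta$, and the rest satisfy $\err\le M$. Hence $\bar e\le4\zeta=\epsilon/(4K)$. Lemma~\ref{lem:certificate} now gives $J(\pi_\Theta)\ge J^*-\epsilon$.

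\paragraph{Number of episodes.}
The algorithm plays at most $n(1+T(L+1))$ episodes. This is at most a fixed polynomial in $dH/\xi$, times $\log(2/\delta)$. Furthermore,
\[
\xi^{-1}=1920\,H^2(8/\Delta)^LN^{12}/\epsilon,\qquad(8/\Delta)^L\le(2H)^{\log_2(8/\Delta)},\qquad N\le(2/\epsilon)\,n_0^{11^{m+1}}.
\]
Since $n_0=(dHA)^{O(\Delta^{-4})}$ and $m\le256/\Delta^2$, we get $\xi^{-1}\le(dHA)^{2^{O(1/\Delta^2)}}\epsilon^{-13}$. The theorem follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:unique}}\label{app:unique}

\begin{proof}
In this proof let $k=\lceil16/\Delta\rceil$ and $\alpha=\epsilon/(670H)$. The algorithm keeps a set $\Pi'$ of surviving policies, which starts as $\Pi$. We describe and analyze one round, assuming that $\pi^*\in\Pi'$.

Let $\bar\pi(s)$ be an action chosen at $s$ by the largest number of policies in $\Pi'$. A \emph{deviation} is a level $h$ with $a_h\ne\bar\pi(s_h)$. Let $\tau$ be the level that follows the $k$-th deviation, or $H+1$ if there are fewer than $k$ deviations. For $\pi,f\in\Pi'$ define
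\begin{align*}
D(\pi)&=\E_\pi\,\#\{\text{deviations }h<\tau\},\\
D(\pi,f)&=\E_\pi\,\#\{\text{deviations }h<\tau\text{ with }a_h\ne f(s_h)\},\\
U(\pi)&=\E_\pi\sum_{h<\tau}r_h+\frac\Delta8D(\pi).
\end{align*}

\paragraph{Estimation.}
In each episode, draw a uniformly random partial map from levels to actions with at most $k$ entries. Follow it where it is defined, and follow $\bar\pi$ elsewhere. There are at most $R=(1+HA)^k$ such maps, and every sequence of actions with at most $k$ deviations is produced by one of them.

For a policy $\pi$, give the episode weight zero unless $a_h=\pi(s_h)$ for all $h<\tau$. In that case its weight is the reciprocal of the fraction of maps that play $a_1,\dots,a_{\tau-1}$ on the observed states. The weight is at most $R$. The weighted averages $\hat D(\pi)$, $\hat D(\pi,f)$ and $\hat U(\pi)$ are unbiased, and their summands are bounded by $2HR$ in absolute value. By Hoeffding's inequality,
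\[
O\!\left(H^2R^2(\alpha\Delta)^{-2}\log(2|\Pi|/\delta)\right)
\]
episodes make all of them accurate to within $\alpha\Delta$, except with probability $\delta/(1+4\ln|\Pi|)$. Assume that they are this accurate.

\paragraph{The update.}
Let $\hat\pi$ maximize $\hat U$ over $\Pi'$. If $\hat D(\hat\pi)\le100\alpha$, return $\bar\pi$. Otherwise eliminate every $f$ with $\hat D(\hat\pi,f)>\hat D(\hat\pi)/3$, and start a new round.

\paragraph{The main inequality.}
By the Bellman equation and optional stopping, every $\pi$ satisfies
\[
J^*=\E_\pi\sum_{h<\tau}r_h+\E_\pi\sum_{h<\tau}\left(V_h^*(s_h)-Q_h^*(s_h,a_h)\right)+\E_\pi V_\tau^*(s_\tau).
\]
The value $V_\tau^*(s_\tau)$ vanishes unless $k$ deviations occur. So the last term is at most $D(\pi)/k\le\Delta D(\pi)/16$ in absolute value. By Assumptions~\ref{ass:gap} and~\ref{ass:unique}, the middle term is at least $\Delta D(\pi,\pi^*)$, and it is zero for $\pi=\pi^*$. Therefore
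\[
U(\pi^*)\ge J^*+\frac\Delta{16}D(\pi^*),\qquad U(\hat\pi)\le J^*-\Delta D(\hat\pi,\pi^*)+\frac{3\Delta}{16}D(\hat\pi).
\]
Since $U(\hat\pi)\ge U(\pi^*)-2\alpha\Delta$, we conclude that
\begin{equation}\label{eq:bonus}
D(\hat\pi,\pi^*)+\frac1{16}D(\pi^*)\le\frac3{16}D(\hat\pi)+2\alpha.
\end{equation}

\paragraph{If the algorithm stops.}
Then $D(\hat\pi)\le101\alpha$, and \eqref{eq:bonus} gives $D(\pi^*)\le335\alpha$. So the trajectories of $\pi^*$ and $\bar\pi$ can be coupled to agree except with probability $335\alpha$. Hence $J^*-J(\bar\pi)\le2H\cdot335\alpha=\epsilon$.

\paragraph{If the algorithm continues.}
Then $\hat D(\hat\pi)>100\alpha$, and \eqref{eq:bonus} gives
\[
\hat D(\hat\pi,\pi^*)\le\tfrac3{16}\hat D(\hat\pi)+4\alpha<\tfrac13\hat D(\hat\pi).
\]
So $\pi^*$ survives. An action other than $\bar\pi(s)$ is chosen at $s$ by at most half of $\Pi'$. Hence the average of $\hat D(\hat\pi,f)$ over $f\in\Pi'$ is at least $\hat D(\hat\pi)/2$. Since each $\hat D(\hat\pi,f)$ is at most $\hat D(\hat\pi)$, at least a quarter of $\Pi'$ is eliminated.

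There are therefore at most $1+4\ln|\Pi|$ rounds, and all estimates are accurate with probability at least $1-\delta$. The total number of episodes is
\[
O\!\left(H^4(1+HA)^{2k}\Delta^{-2}\epsilon^{-2}\log^2(2|\Pi|/\delta)\right).\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
Let $\lambda=1/16$, $\kappa=16\ell$, $R=1+\lceil(\ell/2)\log_2A\rceil$ and $H=R(\kappa+1)$. A \emph{word} is an element of $[A]^\kappa$. Let $\agr(u,w)$ be the number of positions at which two words agree. The MDP $\mathcal M_\sigma$ is indexed by a secret word $\sigma$. We first describe it with unscaled rewards, and divide the rewards by $6$ when we define the features.

For $c\in\mathcal C=\{\frac12,\frac32,\dots,\ell-\frac12\}$, $b\in\{0,1\}$ and $X\in[0,\kappa]$, put
\[
G_{c,b}(X)=4\lambda+\frac{2\lambda X}\kappa+\frac{2\lambda b(X-c)}\kappa,\qquad F(X)=\left(\frac{X/\kappa+\lambda}{1+\lambda}\right)^2.
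\]
Then $4\lambda-2\lambda^2\le G_{c,b}\le1/2$, the slope of $G_{c,b}$ lies in $[0,4\lambda/\kappa]$, and $F(\kappa)=1$.

\paragraph{Transitions and rewards.}
An episode has up to $R$ rounds, each of $\kappa+1$ steps. Every state also records its level. Rewards that are not mentioned are zero.
\begin{itemize}
\item There is an absorbing terminal state. In it, action $1$ has reward $0$ and the other actions have reward $-1$.
\item A round begins at a state $(u,c)$, where $u$ is a word and $c\in\mathcal C$. The initial state is $((1,\dots,1),\frac12)$. For $b\in\{0,1\}$, action $1+b$ has reward $\lambda^2-4\lambda$ and leads to $(u,c,b,\varnothing)$. The other actions have reward $-1$ and lead to the terminal state.
\item At a state $(u,c,b,w)$, the action is appended to the string $w$. When this completes a word $w$, the round ends as follows.
\begin{itemize}
\item If $\agr(w,\sigma)>\ell$, or if this is round $R$, the agent moves to the terminal state and receives
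\[
\Phi(w)=G_{c,b}(\agr(u,w))\,F(\agr(w,\sigma)).
\]
\item Otherwise, with probability $G_{c,b}(\agr(u,w))/(1+\lambda)^2\le1/2$, a new round begins at $(w,c')$ with $c'$ uniform in $\mathcal C$. With the remaining probability the agent moves to the terminal state.
\end{itemize}
\end{itemize}

\paragraph{Optimal values and gaps.}
The terminal state has value $0$ and gap $1$. We claim that
\begin{align}
Q^*((u,c,b,w_1\cdots w_{j-1}),a)&=\Phi(w_1\cdots w_{j-1}\,a\,\sigma_{j+1}\cdots\sigma_\kappa),\label{eq:spell}\\
Q^*((u,c),1+b)&=\lambda^2+\frac{2\lambda X}\kappa+\frac{2\lambda b(X-c)}\kappa,\qquad X=\agr(u,\sigma).\label{eq:bet}
\end{align}

First we show that correcting a letter always increases $\Phi$. Let the words $y$ and $y'$ differ only at position $j$, with $y_j=\sigma_j$. Put $x=\agr(y',\sigma)/\kappa+\lambda\in[\lambda,1+\lambda]$. Then
\[
(1+\lambda)^2\left(\Phi(y)-\Phi(y')\right)\ge(4\lambda-2\lambda^2)\frac{2x}\kappa-\frac{4\lambda}\kappa x^2\ge\frac x\kappa(4\lambda-8\lambda^2)\ge\frac{3\lambda^2}\kappa.
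\]
So $\Phi(y)-\Phi(y')\ge2\lambda^2/\kappa$.

Now use backward induction. Suppose that \eqref{eq:spell} holds at position $j$ of some round. Then $\sigma_j$ is the unique optimal action there, with gap at least $2\lambda^2/\kappa$. If $j>1$, this gives \eqref{eq:spell} at position $j-1$. If $j=1$, it shows that the state $(u,c,b,\varnothing)$ has value $\Phi(\sigma)=G_{c,b}(\agr(u,\sigma))$, which gives \eqref{eq:bet}. Since $|X-c|\ge1/2$, the state $(u,c)$ has a unique optimal action, with gap at least $\lambda/\kappa$.

It remains to check \eqref{eq:spell} at $j=\kappa$. This is immediate when $\Phi(w)$ is paid as a reward. Otherwise $X=\agr(w,\sigma)$ is an integer in $[0,\ell]$, so $\sum_{c'\in\mathcal C}\max\{X-c',0\}=X^2/2$. By \eqref{eq:bet} for the next round, and since $\ell=\lambda\kappa$,
\[
\E_{c'}V^*((w,c'))=\lambda^2+\frac{2\lambda X}\kappa+\frac{2\lambda}\kappa\cdot\frac{X^2}{2\ell}=(X/\kappa+\lambda)^2.
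\]
Multiplying by the probability of a new round gives $\Phi(w)$, as required.

\paragraph{Features.}
Let $z_\sigma=(1,e_{\sigma_1}/\sqrt\kappa,\dots,e_{\sigma_\kappa}/\sqrt\kappa)\in\R^{\kappa A+1}$, where $e_1,\dots,e_A$ is the standard basis of $\R^A$. Then $\|z_\sigma\|=\sqrt2$. For $I\subseteq[\kappa]$, an expression
\[
\alpha_0+\frac{\alpha_1}\kappa\sum_{j\in I}\one\{\sigma_j=y_j\}
\]
equals $\langle x,z_\sigma\rangle$ for a vector $x$ that does not depend on $\sigma$ and has $\|x\|^2\le\alpha_0^2+\alpha_1^2$.

Every value of $Q^*$ is a product of three such expressions. In \eqref{eq:spell}, the factor $G_{c,b}$ has $|\alpha_0|\le1/2$ and $|\alpha_1|\le1/4$, and each of the two factors $\sqrt F$ has $|\alpha_0|,|\alpha_1|\le1$. The value \eqref{eq:bet} and the constants $0$ and $-1$ are single expressions with $\|x\|\le1$, which we multiply by $1\cdot1$. Thus
\[
Q^*(s,a)=\langle x_1\otimes x_2\otimes x_3,\ z_\sigma^{\otimes3}\rangle,\qquad\|x_1\otimes x_2\otimes x_3\|\le2,\qquad\|z_\sigma^{\otimes3}\|\le3.
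\]
Divide the rewards by $6$, and take $\phi(s,a)=\frac12x_1\otimes x_2\otimes x_3$ and $\theta_h^*=\frac13z_\sigma^{\otimes3}$. Then Assumptions~\ref{ass:real}--\ref{ass:unique} hold, with gap at least $\lambda^2/(3\kappa)\ge2^{-14}/\ell$.

\paragraph{The information-theoretic argument.}
We keep using the unscaled rewards, for which the required accuracy is $1/10$. Call a completed word $w$ a \emph{hit} if $\agr(w,\sigma)>\ell$. Suppose that the first round of an episode produces no hit. Then either the first action had gap at least $1$, or the gaps of the actions in that round sum to at least
\[
\Phi(\sigma)-\Phi(w)\ge(4\lambda-2\lambda^2)-\tfrac12(2\lambda)^2=\tfrac{15}{64}.
\]
The suboptimality of a policy is the expected sum of the gaps of its actions. So a $\frac1{10}$-optimal policy produces a hit with probability at least $1/2$.

Let an algorithm as in the theorem play $n$ episodes, and then run its output for one more episode. Let $E_\sigma$ be the event that some episode contains a hit or begins round $R$. For every $\sigma$, this event has probability at least $1/4$ in $\mathcal M_\sigma$.

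Define a reference MDP $\mathcal M_0$ in which no word is treated as a hit and round $R$ ends with reward $0$. It does not depend on $\sigma$. The interactions with $\mathcal M_\sigma$ and $\mathcal M_0$ can be coupled to agree until $E_\sigma$ occurs. So $E_\sigma$ has the same probability in both.

Now draw $\sigma$ uniformly at random, and run the algorithm in $\mathcal M_0$. An episode completes at most $2$ words in expectation. These words are independent of $\sigma$, so each is a hit with probability at most
\[
\binom\kappa\ell A^{-\ell}\le(16e/A)^\ell\le A^{-\ell/2}.
\]
An episode begins round $R$ with probability at most $2^{-(R-1)}\le A^{-\ell/2}$. Hence $1/4\le3(n+1)A^{-\ell/2}$, that is, $n\ge A^{\ell/2}/12-1$.
\end{proof}

\end{document}
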